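# A Tight Bound for the Hoffman-Karp Algorithm on Multiplicative and Nested Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tripathi, Valkanova and Kumar, building on Mansour and Singh, showed that the Hoffman-Karp algorithm solves a simple stochastic game (SSG) with $n$ binary MAX-positions in $O(2^n/n)$ iterations. We prove that this bound is attained, up to a constant factor, in two extensions of the model to which its proof applies. In *multiplicative* games, random moves also multiply the final payoff by positive factors, as under exponential utility. In *nested* games, the board is an ordinary stopping SSG, but the algorithm switches only $n$ designated MAX-positions and each evaluation plays the other positions optimally. In both models the worst-case number of iterations is $\Theta(2^n/n)$. The hard games have size $2^{O(n)}$. It follows that the Bottom-Antipodal algorithm has worst case $\Theta(2^n/n)$ on acyclic unique sink orientations of the $n$-cube. The case of ordinary SSGs in which every MAX-position is switched remains open.

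*Keywords:* stochastic games, strategy improvement, policy iteration, lower bounds, unique sink orientations

## 1. Introduction

A stochastic game [Sha53] is a contest between two players over a process that is partly random. In Condon's *simple stochastic games* [Con92], a token moves through a directed graph whose positions belong to MAX, to MIN, or to chance. When the token arrives at a sink, MIN pays MAX the amount written there.

The classical method for these games is the algorithm of Hoffman and Karp [HK66], the two-player form of Howard's policy iteration [How60]. It evaluates the current MAX-strategy against a best response and then changes every choice that can be improved. Algorithms of a different kind now solve SSGs in at most quasi-polynomial time [Ope26, SF26], but they do not explain how long this method can run.

Let $n$ be the number of MAX-positions, each with two choices. Mansour and Singh [MS99] bounded the number of iterations by $O(2^n/n)$ for Markov decision processes. Tripathi, Valkanova and Kumar [TVK11] carried the bound over to SSGs. Hollanders et al. [HGDJ16] improved the constant in the analysis to $2+o(1)$, and showed that this is optimal for a combinatorial relaxation of their argument. These bounds depend on $n$ alone, and not on the size of the rest of the game.

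The published lower bounds are exponentially smaller. Friedmann [Fri09] and Fearnley [Fea10] proved that the method is not polynomial, and Zhong and Ye [ZY26] obtained $\exp(\Omega(n))$ iterations for deterministic one-player games. For acyclic unique sink orientations (AUSOs), where the method is called Bottom-Antipodal, Schurr and Szabó [SS05] proved a bound of $\Omega(2^{n/2})$. Hansen and Zwick abstracted the runs further into *order-regular matrices*, and conjectured that their number of rows grows like the Fibonacci numbers [Han12]. Gerencsér et al. [GHDJ17] refuted the exact conjecture at $n=7$ and constructed matrices with $\Omega(1.4269^n)$ rows.

We ask whether $2^n/n$ is an artifact of the proof or the true cost of the method. For a fixed MAX-strategy in an SSG, the value at a MAX-position is a monotone function of the values at the MAX-positions. This function is concave, because only MIN and chance act in between. It is also nonexpansive in the maximum norm, because probabilities sum to one. We study two models, each of which gives up one of the last two properties.

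- **Multiplicative games** keep concavity. The weights at a chance position need not sum to one. Equations of this kind arise under exponential utility [HM72] and in recursive games with rewards [EWY19]. The Hoffman-Karp algorithm applies without change.
- **Nested games** keep nonexpansiveness. The board is an ordinary SSG, but only $n$ designated MAX-positions are switched, and the remaining game is solved optimally in each evaluation. Batch-switching policy iteration [KMG16] treats its outermost batch in this way.

Our main result, Theorem 3.10, is that the worst-case number of iterations is $\Theta(2^n/n)$ in both models. So neither concavity nor nonexpansiveness alone can improve the bound of [TVK11] by more than a constant factor. Corollary 3.11 gives the same order of growth for AUSOs, and order-regular matrices with $\Omega(2^n/n)$ rows.

The result has two limits. Our games have exponentially many auxiliary positions, so the lower bound is in terms of $n$ and not of the input size. We also do not determine the worst case for ordinary SSGs with all MAX-positions switched, where both properties hold together.

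The construction has three parts. We first give a condition under which a sequence of strategies is a run of the algorithm. It strengthens order-regularity, and its realization uses a Lipschitz extension in the style of McShane [McS34]. We then attach a convex function to each word of a Varshamov-Tenengolts code [VT65], which has at least $2^N/(N+1)$ words of length $N$. The parities of the slopes of this function serve as strategies. Finally, we lead the run through all the codewords with only a constant number of extra positions, by borrowing the positions that a carry is about to overwrite.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. For vectors, $w\preceq w'$ means that $w\le w'$ in every component, and $w\prec w'$ means that $w\preceq w'$ and $w\ne w'$.

**Definition 2.1 (boards).** *A* board *is a finite directed multigraph whose vertex set $V$ is divided into MAX-positions, MIN-positions, AVE-positions and sinks. Each position has two outgoing edges. Each edge $(x,y)$ leaving an AVE-position has a weight $q(x,y)>0$, and each sink $x$ has a payoff $p(x)\ge0$. Some MAX-positions, named $1,\dots,n$, are* switching positions. *The successors of switching position $k$ are $k^0$ and $k^1$.*

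*A* trap *is a nonempty set $Z$ of positions that contains all successors of each of its AVE-positions and at least one successor of each of its other positions. The board is* stopping *if it has no trap.*

For SSGs this is the usual notion of stopping, since a trap is a set in which the two players together can keep the token forever. We allow non-switching positions with more than two successors as an abbreviation for a binary tree of positions of the same kind.

A *strategy* is a vector $\sigma\in\{0,1\}^n$. For $X\subseteq[n]$, the strategy $\sigma\oplus X$ differs from $\sigma$ exactly on $X$.

**Definition 2.2 (the operator).** *For a strategy $\sigma$ and $w:V\to[0,\infty)$, let*

$$
F_\sigma(w)(x)=\begin{cases}
p(x)&\text{if $x$ is a sink,}\\
w(k^{\sigma(k)})&\text{if $x$ is the switching position $k$,}\\
\max_{(x,y)}w(y)&\text{if $x$ is any other MAX-position,}\\
\min_{(x,y)}w(y)&\text{if $x$ is a MIN-position,}\\
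\sum_{(x,y)}q(x,y)\,w(y)&\text{if $x$ is an AVE-position,}
\end{cases}
$$

*where $(x,y)$ ranges over the edges leaving $x$.*

**Definition 2.3 (nested games).** *A* nested game *is a stopping board in which the weights at each AVE-position sum to one and all payoffs lie in $[0,1]$.*

**Definition 2.4 (multiplicative games).** *A* multiplicative game *is a stopping board in which every MAX-position is switching, all payoffs are positive, and every $F_\sigma$ has a finite fixed point.*

A multiplicative game is played like an SSG with fair coins, except that crossing an edge $(x,y)$ out of an AVE-position multiplies the final payoff by $2q(x,y)$. Equivalently, that edge carries the reward $\ln(2q(x,y))$, and the players optimize the expected exponential of the total reward. The last condition in Definition 2.4 says that MIN can always keep this expectation finite.

### 2.1. Value Vectors

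The following comparison principle is standard. It shows that every strategy has a well-defined value.

**Lemma 2.5.** *In a nested or multiplicative game, if $w\preceq F_\sigma(w)$ and $F_\sigma(w')\preceq w'$, then $w\preceq w'$. Moreover, $F_\sigma$ has exactly one fixed point $v_\sigma$.*

**Proof.** Suppose that $w\not\preceq w'$. In a nested game, let $Z$ be the set of vertices at which $w-w'$ is largest. In a multiplicative game, the zero set of $w'$ would be a trap if it were nonempty. So $w'$ is positive, and we let $Z$ be the set at which $w/w'$ is largest.

In either case $Z$ contains no sink. An AVE-position in $Z$ has all its successors in $Z$. At a MIN-position in $Z$, a successor minimizing $w'$ is in $Z$. At a MAX-position in $Z$, so is the successor chosen by $\sigma$ or, if the position is not switching, a successor maximizing $w$. Hence $Z$ is a trap, a contradiction.

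Uniqueness of the fixed point follows. Existence is assumed for multiplicative games. For nested games it holds because $F_\sigma$ is a monotone map of $[0,1]^V$ into itself. □ (Lemma 2.5)

In a multiplicative game, $v_\sigma$ is the payoff vector of $\sigma$ against a best response of MIN. As for SSGs, it is the solution of a linear program: maximize $\sum_x w(x)$ subject to $w\preceq F_\sigma(w)$.

Position $k$ is *switchable* at $\sigma$ if $v_\sigma(k^{1-\sigma(k)})>v_\sigma(k)$. Let $S_\sigma$ be the set of switchable positions. The next lemma is the counterpart of [TVK11, Lemmas 3.5 and 3.7].

**Lemma 2.6.** *In a nested or multiplicative game:*

1. *if $\emptyset\ne X\subseteq S_\sigma$, then $v_\sigma\prec v_{\sigma\oplus X}$;*
2. *if $X\cap S_\sigma=\emptyset$, then $v_{\sigma\oplus X}\preceq v_\sigma$.*

**Proof.** In the first case $v_\sigma\prec F_{\sigma\oplus X}(v_\sigma)$, and in the second $F_{\sigma\oplus X}(v_\sigma)\preceq v_\sigma$. Apply Lemma 2.5. □ (Lemma 2.6)

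## 3. Results

In both models the algorithm takes the following form.

> **Input:** A nested or multiplicative game and a strategy $\sigma$
> **while** $S_\sigma\ne\emptyset$ **do** $\sigma\leftarrow\sigma\oplus S_\sigma$
> **Output** $\sigma$ and $v_\sigma$
>
> **Algorithm 1:** The Hoffman-Karp algorithm

Given a sequence of strategies and indices $i<j$, call $k$ a *witness* for $(i,j)$ if

$$
\sigma_i(k)\ne\sigma_{i+1}(k)=\sigma_j(k)=\sigma_{j+1}(k).
$$

A sequence, with its last strategy repeated, is *order-regular* [Han12] if every pair has a witness.

The upper bound is the argument of [MS99, TVK11]. We repeat it to confirm that it needs only Lemma 2.6.

**Theorem 3.1 (after [MS99, TVK11]).** *On a nested or multiplicative game with $n$ switching positions, every run of Algorithm 1 is order-regular and has $O(2^n/n)$ iterations.*

**Proof.** Write $S_t$ and $v_t$ for the switchable set and the value of the $t$-th strategy $\sigma_t$. By Lemma 2.6(1), $v_0\prec v_1\prec\cdots$.

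For $i<j$, let $X=\{k\in S_i:\sigma_i(k)\ne\sigma_j(k)\}$. If $X\subseteq S_j$, then Lemma 2.6 gives $v_j\preceq v_{\sigma_j\oplus X}\preceq v_i$, which is impossible. Any element of $X\setminus S_j$ is a witness. In particular, the sets $S_t$ are distinct.

Now let $\emptyset\ne X\subseteq S_t$. Some $k\in X$ is not switchable at $\sigma_t\oplus X$, since otherwise $v_t\prec v_{\sigma_t\oplus X}\prec v_t$. Removing this $k$ from $X$ does not increase the value. Starting from $X=S_t$, we obtain $|S_t|$ distinct strategies $\sigma$ with $v_t\prec v_\sigma\preceq v_{t+1}$. No strategy arises for two values of $t$, so $\sum_t|S_t|\le2^n$.

Thus at most $3\cdot2^n/n$ iterations have $|S_t|>n/3$. At most $\sum_{s\le n/3}\binom ns\le2^{0.92n}$ iterations have $|S_t|\le n/3$. □ (Theorem 3.1)

Section 3.1 reduces the lower bound to a combinatorial problem, and Sections 3.2 and 3.3 solve that problem.

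### 3.1. Scored Sequences and Their Realization

To come from a game, a sequence should have witnesses that can be selected by an additive rule.

**Definition 3.2 (scored sequences).** *Let $\sigma_0,\dots,\sigma_T$ be strategies such that each set $D_t=\{k:\sigma_t(k)\ne\sigma_{t+1}(k)\}$ is nonempty. The sequence is* scored *if there are functions $\alpha_t,\beta_t:[n]\to\mathbb Z\cup\{-\infty\}$, for $0\le t<T$, such that:*

1. *$\alpha_t=-\infty$ outside $D_t$, and $\beta_t=-\infty$ on $D_t$;*
2. *for all $i<j<T$, the maximum over $k$ of the* total *$\alpha_i(k)+\beta_j(k)$ is finite and is attained only at witnesses for $(i,j)$.*

Lemma 3.3 converts scores into numbers $Q_t(k,a)$ that will determine the value of choice $a$ at position $k$ and time $t$.

**Lemma 3.3.** *For a scored sequence there are integers $u_t(k)$ and $Q_t(k,a)$, for $t<T$, $k\in[n]$ and $a\in\{0,1\}$, with the following properties.*

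1. *$Q_t(k,\sigma_t(k))=u_t(k)$. The other number $Q_t(k,1-\sigma_t(k))$ is $u_t(k)+1$ if $k\in D_t$, and $u_t(k)-1$ otherwise.*
2. *For $i<j$, put $M_{ij}=\max_l\,(u_j(l)-u_i(l))$. Then, for all $k$ and $a$,*
$$
1\le Q_j(k,a)-Q_i(k,a)\le M_{ij}-1.
$$

**Proof.** Let $c$ bound the absolute values of the finite scores, and replace each $-\infty$ by $-B$, where $B=3c+1$. This changes none of the sets of maximizers in Definition 3.2. Put

$$
\bar u_t(k)=\begin{cases}-\alpha_t(k)&\text{if }k\in D_t,\\ 3B+\beta_t(k)&\text{otherwise.}\end{cases}
$$

On $D_i\setminus D_j$, the difference $\bar u_j-\bar u_i$ equals $3B+\alpha_i+\beta_j$, and its maximum there is at least $3B-2c>2B$. Elsewhere the difference is at most $2B$. So every maximizer of $\bar u_j-\bar u_i$ is a witness.

Let $u_t=3\bar u_t+Et$, with $E$ so large that $u_j(k)-u_i(k)\ge3$ whenever $i<j$. Define $Q_t$ by part 1. The left inequality in part 2 follows at once.

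If $k$ does not maximize $u_j-u_i$, then $u_j(k)-u_i(k)\le M_{ij}-3$, which gives the right inequality. If it does, then $k$ is a witness. For $a=\sigma_i(k)$ we have $Q_i(k,a)=u_i(k)$ and $Q_j(k,a)=u_j(k)-1$. For the other choice we have $Q_i(k,a)=u_i(k)+1$ and $Q_j(k,a)=u_j(k)$. In both cases the difference is $M_{ij}-1$. □ (Lemma 3.3)

The next two lemmas build the games. Both have MAX-positions $1,\dots,n$, which are the switching positions. The successor $k^a$ is a MIN-position with an edge to a position $e_{t,k,a}$ for each $t<T$.

**Lemma 3.4.** *For every scored sequence $\sigma_0,\dots,\sigma_T$ there is a multiplicative game in which $S_{\sigma_t}=D_t$ for all $t<T$.*

**Proof.** Let $\mu=n+1$. Make $e_{t,k,a}$ an AVE-position. It has an edge of weight $\mu^{Q_t(k,a)-1}$ to a sink of payoff $1$, and an edge of weight $\mu^{Q_t(k,a)-1-u_t(l)}$ to each $l\in[n]$. Give each $k^a$ one more edge, to a sink whose payoff $P$ exceeds all the numbers $\mu^{Q_t(k,a)}$.

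Every cycle passes through some $e_{t,k,a}$, which has a sink as a successor. So the board is stopping. If the switching positions have values $w$, then $e_{t,k,a}$ has value

$$
f_{t,k,a}(w)=\mu^{Q_t(k,a)-1}\Big(1+\sum_{l=1}^n w(l)\,\mu^{-u_t(l)}\Big).
$$

For each $\sigma$, the map sending $w$ to $\big(\min\{P,\min_t f_{t,k,\sigma(k)}(w)\}\big)_k$ is a monotone map of $[0,P]^n$ into itself. It has a fixed point, which extends to a fixed point of $F_\sigma$. So the game is multiplicative.

Fix $j<T$ and take $w(l)=\mu^{u_j(l)}$. By Lemma 3.3(2):

- for $t=j$, we have $f_{t,k,a}(w)=\mu^{Q_j(k,a)}$;
- for $t>j$, we have $f_{t,k,a}(w)\ge\mu^{Q_t(k,a)-1}\ge\mu^{Q_j(k,a)}$;
- for $t<j$, we have $f_{t,k,a}(w)\ge\mu^{Q_t(k,a)-1+M_{tj}}\ge\mu^{Q_j(k,a)}$.

Thus $k^a$ has value $\mu^{Q_j(k,a)}$. By Lemma 3.3(1), $w$ extends to a fixed point of $F_{\sigma_j}$, which is $v_{\sigma_j}$ by Lemma 2.5. The same part of Lemma 3.3 shows that the switchable positions are exactly those in $D_j$. □ (Lemma 3.4)

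**Lemma 3.5.** *For every scored sequence $\sigma_0,\dots,\sigma_T$ there is a nested game in which $S_{\sigma_t}=D_t$ for all $t<T$.*

**Proof.** Let $L\ge2$ be an integer bounding all the $M_{ij}$, and let $\gamma=1-1/L$. Make $e_{t,k,a}$ a non-switching MAX-position. It has an edge to a sink of payoff $Q_t(k,a)$. For each $l\in[n]$ it also has an edge to a new AVE-position, which moves to $l$ with probability $\gamma$ and otherwise to a sink of payoff $(Q_t(k,a)-\gamma u_t(l))/(1-\gamma)$.

Every cycle passes through one of these AVE-positions, so the board is stopping. If the switching positions have values $w$, then $e_{t,k,a}$ has value

$$
f_{t,k,a}(w)=Q_t(k,a)+\gamma\max\big\{0,\ \max_l\,(w(l)-u_t(l))\big\}.
$$

Take $w=u_j$. For $t=j$ this value is $Q_j(k,a)$. For $t>j$ it is at least $Q_t(k,a)\ge Q_j(k,a)$. For $t<j$ it is $Q_t(k,a)+\gamma M_{tj}\ge Q_t(k,a)+M_{tj}-1\ge Q_j(k,a)$. So $k^a$ has value $Q_j(k,a)$, and $u_j$ extends to a solution of the fixed-point equations for $\sigma_j$.

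Finally, apply one increasing affine map to all payoffs so that they lie in $[0,1]$. The solutions are transformed by the same map. We conclude as in Lemma 3.4. □ (Lemma 3.5)

### 3.2. A Code of Convex Functions

Let $N\ge4$. For $A\subseteq[N]$, let $\Sigma(A)$ be the sum of its elements. By the pigeonhole principle, there is an integer $b$ such that

$$
\mathcal C=\{A\subseteq[N]:\Sigma(A)\equiv b\pmod{N+1}\}
$$

has at least $2^N/(N+1)$ members. We call them *codewords*. Order the codewords by putting $A<B$ if $\Sigma(A)>\Sigma(B)$, or if $\Sigma(A)=\Sigma(B)$ and the largest element of $A\triangle B$ lies in $B$.

Each codeword has integer *slopes* $s_A(0),\dots,s_A(N)$ and *heights* $h_A(0),\dots,h_A(N+1)$:

$$
s_A(k)=\frac{\Sigma(A)-b}{N+1}-\big|A\cap\{k+1,\dots,N\}\big|,\qquad h_A(k)=-\sum_{l=k}^N s_A(l).
$$

Then $h_A(k+1)-h_A(k)=s_A(k)$. The difference $s_A(k)-s_A(k-1)$ is $1$ if $k\in A$ and $0$ otherwise. So $h_A$ is a convex function that bends exactly at the elements of $A$.

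All these functions have the same end values, $h_A(N+1)=0$ and $h_A(0)=b$. The second holds because each $a\in A$ is subtracted from exactly $a$ of the slopes.

For an integer $t$, define the *pattern* of $A$ at time $t$ by

$$
\pi_{A,t}(k)=\begin{cases}s_A(k)\bmod2&\text{if $t$ is even,}\\ s_A(k-1)\bmod2&\text{if $t$ is odd,}\end{cases}\qquad k\in[N].
$$

As time passes, the positions in $A$ alternate and the other positions stay fixed. Lemma 3.6 shows that the heights select a witness for either parity of the time.

**Lemma 3.6.** *Let $A<B$ be codewords and let $i$ be an integer. Let $k$ be the last maximizer of $h_B-h_A$ if $i$ is even, and the first maximizer if $i$ is odd. Then $k\in A\setminus B$, and $\pi_{B,t}(k)=\pi_{A,i+1}(k)$ for every $t$.*

**Proof.** Put $d=h_B-h_A$ and $e=s_B-s_A$, so that $e(k)=d(k+1)-d(k)$.

We first check that $d$ takes a positive value. If $\Sigma(A)>\Sigma(B)$, then $d(N)=s_A(N)-s_B(N)>0$. Otherwise let $r\in B$ be the largest element of $A\triangle B$. Then $e(k)=0$ for $k\ge r$ and $e(r-1)=-1$, so $d(r-1)=1$. Since $d(0)=d(N+1)=0$, every maximizer lies in $[N]$.

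We always have $e(k)-e(k-1)\ge-1$, with equality exactly when $k\in A\setminus B$.

At the last maximizer, $e(k-1)\ge0$ and $e(k)\le-1$. Hence $k\in A\setminus B$ and $e(k-1)=0$, which gives $s_B(k)=s_B(k-1)=s_A(k-1)$. This is the claim for even $i$.

At the first maximizer, $e(k-1)\ge1$ and $e(k)\le0$. Hence $k\in A\setminus B$ and $e(k)=0$, which gives $s_B(k-1)=s_B(k)=s_A(k)$. This is the claim for odd $i$. □ (Lemma 3.6)

### 3.3. A Long Scored Sequence

We now visit the codewords in increasing order. Passing from one codeword to the next rewrites a prefix, and during that change the prefix no longer follows a pattern. We will record a description of the prefix in the strategy itself. Reserving $\Theta(\log N)$ positions for this would lose a polynomial factor. Instead we store the description inside the prefix, clearing space for it in stages.

**The schedule.** Let $\ell_0=0$ and $\ell_\lambda=2^{\lambda+8}$ for $\lambda\ge1$. Consider consecutive codewords $A<A^+$. Their *carry* $r$ is $N$ if $\Sigma(A)\ne\Sigma(A^+)$, and is the largest element of $A\triangle A^+$ otherwise. Let $m$ satisfy $\ell_m<r\le\ell_{m+1}$. The *transition* from $A$ to $A^+$ consists of $2m+2$ times:

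- $m+1$ times with direction *up*, codeword $A$, and levels $0,1,\dots,m$;
- then $m+1$ times with direction *down*, codeword $A^+$, and levels $m,\dots,1,0$.

A time of level $\lambda$ in this transition has *cut* $\min\{r,\ell_{\lambda+1}\}$.

Concatenate all the transitions in order, and number the times $0,\dots,T$. Since $|\mathcal C|\ge3$, we have

$$
T\ge2(|\mathcal C|-1)-1\ge|\mathcal C|. \tag{1}
$$

Write $A_t$, $\lambda_t$ and $\rho_t$ for the codeword, level and cut at time $t$. The codeword never decreases with time. A time is determined by its codeword, direction and level. The *header* of time $t$ is

$$
H_t=(\text{direction},\ \lambda_t,\ \rho_t,\ A_t\cap[\rho_t]).
$$

Lemma 3.7 shows that headers have short descriptions.

**Lemma 3.7.** *There are at most $4\ell_{\lambda+1}^3$ distinct headers of level $\lambda$.*

**Proof.** Consider an up time with cut $\rho\le r$ in the transition from $A$ to $A^+$. We claim that $A\cap[\rho-1]$ is the last, in our order, of the subsets of $[\rho-1]$ with its sum. Otherwise, replacing it by a later one gives a codeword $A'>A$ that has the same sum as $A$ and agrees with $A$ from position $\rho$ on. Since $\rho\le r$, we still have $A'<A^+$. This is impossible, because $A$ and $A^+$ are consecutive.

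In the same way, at a down time $A^+\cap[\rho-1]$ is the first subset with its sum.

So a header of level $\lambda$ is determined by its direction, its cut $\rho\le\ell_{\lambda+1}$, whether $\rho$ belongs to the codeword, and a sum that takes at most $\rho^2$ values. □ (Lemma 3.7)

**The registers.** The switching positions are $[N]$ together with a set $R_0$ of $132$ further positions. Thus $n=N+132$. For $z\ge1$ with $\ell_z\le N$, let $R_z=\{\ell_{z-1}+1,\dots,\ell_z\}$. We call the sets $R_z$ *registers*, and split each into two equal halves, numbered $0$ and $1$.

At time $t$, let $z_t=\max\{\lambda_t-1,0\}$. The registers $R_0,\dots,R_{z_t}$ are *active*. Register $R_{z_t}$ stores the symbol $H_t$, and the active registers before it store a special symbol $*$.

For each register, assign to its possible symbols distinct binary words that have the length of one half and equally many zeros and ones. There are at least $2^y$ such words of length $2y$, and this is enough:

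- Register $R_0$ stores $*$ and headers of levels $0$ and $1$. These are at most $1+4\cdot2^{27}+4\cdot2^{30}<2^{33}$ symbols, and a half has length $66$.
- For $z\ge1$, register $R_z$ stores $*$ and headers of level $z+1$. These are at most $2^{3z+33}$ symbols. A half has length at least $2^{z+6}$, and $2^{z+5}\ge3z+33$.

Of any two distinct words for a register, each has a zero in a place where the other has a one.

**The strategies.** Define $\sigma_t$ as follows.

- For $\ell_{\lambda_t}<k\le N$, let $\sigma_t(k)=\pi_{A_t,t}(k)$.
- In each active register, half number $t\bmod2$ is *used*. It holds the word of the stored symbol.
- All other positions of $R_0\cup[\ell_{\lambda_t}]$ hold $1$.

For $t<T$, put $\kappa_t=\min\{\rho_t,\rho_{t+1}\}$. Lemma 3.8 collects the facts about consecutive times that we need.

**Lemma 3.8.**

1. *A half that is used at time $t$ holds only ones at times $t-1$ and $t+1$, whenever these times exist.*
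2. *Both $\ell_{\lambda_t}$ and $\ell_{\lambda_{t+1}}$ are at most $\kappa_t$.*
3. *For $\kappa_t<k\le N$, the codewords $A_t$ and $A_{t+1}$ have the same values of $s(k-1)$, $s(k)$ and $h(k)$. If $A$ is either of them, then $\sigma_t(k)=\pi_{A,t}(k)$ and $\sigma_{t+1}(k)=\pi_{A,t+1}(k)$.*

**Proof.** The levels of consecutive times differ by at most one. So a register that is active at time $t$ lies in $R_0\cup[\ell_{\lambda_{t\pm1}}]$. At times $t\pm1$ only its other half can be used. This proves part 1.

Within a transition, consecutive levels $\lambda,\lambda'$ satisfy $\ell_\lambda\le\ell_m<r$ and $\ell_\lambda\le\ell_{\lambda'+1}$. At the boundary between two transitions, both levels are $0$. This proves part 2.

The codeword changes only in the middle of a transition, where $\kappa_t=r$. If $r=N$, there is nothing to prove. Otherwise the two codewords have equal sums and agree beyond $r$, so their slopes agree from index $r$ on. Together with part 2, this proves part 3. □ (Lemma 3.8)

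The next lemma is the main step of the construction.

**Lemma 3.9.** *The sequence $\sigma_0,\dots,\sigma_T$ is scored, with finite scores bounded in absolute value by a polynomial in $N$.*

**Proof.** Each $D_t$ is nonempty, because the used half of $R_0$ contains a zero that becomes a one at time $t+1$.

Let $\Gamma=N+(N+1)\max_{A,k}|h_A(k)|$ and $\Lambda=2\Gamma+1$. Both are polynomially bounded in $N$. Define

$$
\alpha_t(k)=\begin{cases}
\Lambda\,(N+1-z)&\text{if $k\in R_z$, $R_z$ is active at time $t$, and $\sigma_t(k)=0$,}\\
-(N+1)\,h_{A_t}(k)+(-1)^tk&\text{if $k\in A_t$ and $k>\rho_t$,}\\
-\infty&\text{otherwise,}
\end{cases}
$$

$$
\beta_t(k)=\begin{cases}
0&\text{if $k\in R_0\cup[\kappa_t]$ and $\sigma_t(k)=\sigma_{t+1}(k)=1$,}\\
(N+1)\,h_{A_t}(k)&\text{if $k\in[N]\setminus A_t$ and $k>\kappa_t$,}\\
-\infty&\text{otherwise.}
\end{cases}
$$

By Lemma 3.8, $\alpha_t$ is finite only on $D_t$, and $\beta_t$ is finite only outside $D_t$.

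Fix $i<j<T$. Let $j^*$ be the member of $\{j,j+1\}$ that has the parity of $i$. The same halves are used at times $i$ and $j^*$.

**Claim 1.** *Let $R_z$ be active at both times $i$ and $j^*$. Some position of $R_z$ has a finite total if and only if $R_z$ stores different symbols at these times. Every such position is a witness and has total $\Lambda(N+1-z)$.*

**Proof of Claim 1.** By Lemma 3.8(2), $R_z\subseteq R_0\cup[\kappa_j]$. By Lemma 3.8(1), the used half holds only ones at time $i+1$ and at the time in $\{j,j+1\}$ other than $j^*$. So $k\in R_z$ has a finite total exactly when $\sigma_i(k)=0$ and $\sigma_{j^*}(k)=1$. Such a $k$ exists exactly when the two words differ. It satisfies $\sigma_{i+1}(k)=\sigma_j(k)=\sigma_{j+1}(k)=1$, so it is a witness. □ (Claim 1)

**Case 1: $H_i\ne H_{j^*}$.** Let $z=\min\{z_i,z_{j^*}\}$. The registers before $R_z$ store $*$ at both times, so they contain no finite total. Register $R_z$ stores either two different headers, or a header and $*$. By Claim 1 it contains finite totals, all equal to $\Lambda(N+1-z)$ and all at witnesses.

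A position in a later register that is active at time $i$ has total at most $\Lambda(N-z)+\Gamma$. Any other position with a finite total lies beyond $\rho_i$ and has total at most $2\Gamma$. Both bounds are smaller than $\Lambda(N+1-z)$. So the maximum is attained only at witnesses.

**Case 2: $H_i=H_{j^*}$.** The same registers are active at both times, and they store the same symbols. By Claim 1, finite totals occur only at positions $k>\rho$, where $\rho=\rho_i=\rho_{j^*}$. Note that $\rho\ge\kappa_i$ and $\rho\ge\kappa_j$.

Let $A=A_i$ and $B=A_{j^*}$. The times $i<j^*$ have the same direction and level, so their codewords differ, and $A<B$. Equality of the headers also gives $A\cap[\rho]=B\cap[\rho]$. By Lemma 3.8(3), the finite totals therefore occur exactly at the positions $k\in A\setminus B$, where they equal

$$
(N+1)\big(h_B(k)-h_A(k)\big)+(-1)^ik.
$$

The last term varies by less than $N+1$. So on all of $[N]$, this expression has a unique maximizer: the last maximizer of $h_B-h_A$ if $i$ is even, and the first if $i$ is odd. By Lemma 3.6 this position $k$ lies in $A\setminus B$, so it is the unique position of maximum total. Lemmas 3.6 and 3.8(3) give

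$$
\sigma_i(k)\ne\sigma_{i+1}(k)=\pi_{A,i+1}(k)=\sigma_j(k)=\sigma_{j+1}(k).
$$

Hence $k$ is a witness. □ (Lemma 3.9)

### 3.4. The Tight Bound

We can now prove the main result.

**Theorem 3.12 of [TVK11] is matched in the following sense.**

**Theorem 3.10.** *For every $n\ge136$ there are a multiplicative game and a nested game, each with $n$ switching positions and of size $2^{O(n)}$, on which Algorithm 1 performs at least $2^{n-132}/n$ iterations from some initial strategy. Consequently, the worst-case number of iterations is $\Theta(2^n/n)$ in each of the two models.*

**Proof.** Take $N=n-132$. Apply Lemmas 3.4 and 3.5 to the sequence of Lemma 3.9. Started at $\sigma_0$, Algorithm 1 passes through $\sigma_1,\dots,\sigma_T$ in either game. By (1),

$$
T\ge\frac{2^N}{N+1}\ge\frac{2^{n-132}}n.
$$

Theorem 3.1 gives the matching upper bound, and in particular $T=O(2^n)$. Each game has $O(n^2T)$ vertices. The integers of Lemma 3.3 can be taken to be at most $T\cdot n^{O(1)}$ in absolute value. So all weights and payoffs are rationals with $2^{O(n)}$ bits. □ (Theorem 3.10)

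The multiplicative game has at least $2n$ MIN-positions. So $n$ is also the smaller of the two players' numbers of positions, which is the parameter used in [TVK11].

An *AUSO* is an acyclic orientation of the $n$-cube in which every face has exactly one sink [SW01]. The Bottom-Antipodal algorithm repeatedly flips all coordinates whose edges leave the current vertex.

**Corollary 3.11.** *The worst-case number of steps of Bottom-Antipodal on AUSOs of the $n$-cube is $\Theta(2^n/n)$. There are order-regular matrices with $n$ columns and $\Omega(2^n/n)$ rows.*

**Proof.** The second statement follows from Theorems 3.1 and 3.10, by taking the strategies of a run as the rows.

For the first, take the nested game before its payoffs are rescaled. Replace every $Q_t(k,1)$ in its payoffs by $Q_t(k,1)+\theta_k$, where $\theta\in\mathbb R^n$. For each $\sigma$, the values of the switching positions form the fixed point of a $\gamma$-contraction, so they depend continuously on $\theta$. Along our sequence the two successors of each switching position have different values. Hence the equalities $S_{\sigma_t}=D_t$ persist for all sufficiently small $\theta$.

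Call $(\sigma,k)$ a *tie* if $v_\sigma(k^0)=v_\sigma(k^1)$. In that case $v_{\sigma\oplus\{k\}}=v_\sigma$, so it suffices to exclude ties with $\sigma(k)=0$. For such $\sigma$, the values of the switching positions do not depend on $\theta_k$. Given the other coordinates of $\theta$, only one value of $\theta_k$ produces this tie. So almost every small $\theta$ produces no ties. Fix such a $\theta$ and rescale the payoffs.

Direct an edge from $\sigma$ to $\sigma\oplus\{k\}$ when $k\in S_\sigma$. By Lemma 2.6(1), no edge gets both directions and there is no directed cycle. If an edge got neither direction, or if a face had two sinks, then Lemma 2.6(2) would give two distinct strategies with the same value vector. That would be a tie. So the orientation is an AUSO, and Bottom-Antipodal follows the run of Algorithm 1 on it.

For the upper bound, order the vertices of any AUSO by reachability. Every face also has exactly one source [SW01]. By acyclicity, each vertex of a face is reachable from its source and reaches its sink. This gives both parts of Lemma 2.6, so the proof of Theorem 3.1 applies. □ (Corollary 3.11)

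## References

[Con92] A. Condon. The complexity of stochastic games. *Information and Computation*, 96(2):203–224, 1992.

[EWY19] K. Etessami, D. Wojtczak, and M. Yannakakis. Recursive stochastic games with positive rewards. *Theoretical Computer Science*, 777, 2019.

[Fea10] J. Fearnley. Exponential lower bounds for policy iteration. In *Proceedings of ICALP*, 2010. arXiv:1003.3418.

[Fri09] O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In *Proceedings of LICS*, pages 145–156, 2009.

[GHDJ17] B. Gerencsér, R. Hollanders, J.-C. Delvenne, and R. M. Jungers. A complexity analysis of policy iteration through combinatorial matrices arising from unique sink orientations. *Journal of Discrete Algorithms*, 44, 2017.

[Han12] T. D. Hansen. *Worst-case Analysis of Strategy Iteration and the Simplex Method*. PhD thesis, Aarhus University, 2012.

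[HGDJ16] R. Hollanders, B. Gerencsér, J.-C. Delvenne, and R. M. Jungers. Improved bound on the worst case complexity of policy iteration. *Operations Research Letters*, 44(2), 2016. arXiv:1410.7583.

[HK66] A. Hoffman and R. Karp. On nonterminating stochastic games. *Management Science*, 12:359–370, 1966.

[HM72] R. Howard and J. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 18(7):356–369, 1972.

[How60] R. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[KMG16] S. Kalyanakrishnan, U. Mall, and R. Goyal. Batch-switching policy iteration. In *Proceedings of IJCAI*, 2016.

[McS34] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

[MS99] Y. Mansour and S. Singh. On the complexity of policy iteration. In *Proceedings of UAI*, pages 401–408, 1999.

[Ope26] OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, October 2026.

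[SF26] A. Soleymani and G. Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.

[Sha53] L. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39:1095–1100, 1953.

[SS05] I. Schurr and T. Szabó. Jumping doesn't help in abstract cubes. In *Proceedings of IPCO*, 2005.

[SW01] T. Szabó and E. Welzl. Unique sink orientations of cubes. In *Proceedings of FOCS*, 2001.

[TVK11] R. Tripathi, E. Valkanova, and V. S. Anil Kumar. On strategy improvement algorithms for simple stochastic games. *Journal of Discrete Algorithms*, 9(3), 2011.

[VT65] R. R. Varshamov and G. M. Tenengolts. Codes which correct single asymmetric errors. *Avtomatika i Telemekhanika*, 26(2), 1965.

[ZY26] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
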